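# Synchronizing through Noise: Sharp Bounds on the Transient Information of Noisily Observed Periodic Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who knows a periodic binary sequence, but not its phase, accumulates a total phase uncertainty $\mathbf T$, the transient information. Feldman and Crutchfield asked what happens when the measurements are noisy, and conjectured that $\mathbf T$ governs robustness to noise. We give sharp bounds that hold for every sequence, assuming a uniform phase and known memoryless noise. Erasing symbols with probability $\epsilon$ multiplies $\mathbf T$ by at most $(1+\epsilon)/(1-\epsilon)$, whatever the period, and this constant is optimal. For a fixed channel with two distinct output distributions on a finite set, such as the bit-flip channel, the largest factor at period $P$ is $(\log_2P)/D+O(1)$. Here $D$ is the smaller of the two relative entropies between the distributions. The synchronization time is less robust: at a fixed erasure rate it can grow by a factor of order $\log\log P$, and by no more. The erasure bound is a limit of an inequality for all discrete stationary sources with finite symbol entropy. Among sources with a given entropy growth curve, an explicit one built from repetitions retains the least information in an erased window of geometrically distributed length. The bound on $\mathbf T$ itself fails for general finite-state sources.

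## I. Introduction

Suppose a distant beacon repeats a binary pattern that you know by heart. You tune in at a random moment and try to find your place in the pattern. Reception is poor, so some symbols are lost and others arrive inverted. How much more uncertainty will you suffer than you would over a perfect link? Could a pattern that is easy to lock onto become very hard under a little noise? Can you tell in advance, from its noiseless behavior alone?

Without noise, the difficulty is measured by the transient information $\mathbf T$, the observer's phase uncertainty summed over all observation lengths [1, 2]. Feldman and Crutchfield [1] studied $\mathbf T$ and the mean synchronization time $\tau$ for sequences of period $P$. They found that $\mathbf T$ ranges from about $\frac12\log_2^2P$ to about $\frac12P\log_2P$. They asked whether their results survive occasional bit flips, and whether they extend to sources with finite memory. They also conjectured that $\mathbf T$ is a key parameter for the noise robustness and the computational cost of phase acquisition. We address the two questions and the robustness half of the conjecture.

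Earlier work on noisy acquisition concerns the design of good sequences. Wang, Hu, and Shayevitz [3] showed that well-chosen sequences reveal their phase at the capacity of the channel, and Refs. [4, 5] construct sequences that withstand adversarial errors. Travers and Crutchfield [6] proved exponential synchronization for finite-state sources, with constants that depend on the source. Shearer's inequality [7], Mrs. Gerber's lemma [8], and refinements of the latter [9, 10] bound the entropy of a noisy block from below. To our knowledge, no earlier result compares the noisy and noiseless transient information of an arbitrary periodic sequence.

It is not obvious that a useful comparison exists. The transient information records whether two blocks differ, and says nothing about the number of places in which they differ. Waiting for a synchronizing word to arrive intact takes a time exponential in its length.

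Nevertheless, if symbols are erased independently with probability $\epsilon$, the total uncertainty $\mathbf T_\epsilon$ of every periodic sequence satisfies

$$\mathbf T\;\le\;\mathbf T_\epsilon\;\le\;\frac{1+\epsilon}{1-\epsilon}\,\mathbf T,$$

and neither constant can be improved. Under bit flips a factor of order $\log P$ can be lost. We find the worst factor to within an additive constant for every informative binary-input channel with finitely many outputs. Both results come from one argument, which replaces noisy symbols by clean ones alternately at the two ends of the observation window.

Sections II and III fix notation and define the noisy measures of synchronization. Section IV develops the method, and Sec. V derives the bounds. Section VI shows that they are sharp and finds the minimum, maximum, and average values at each period to leading order. Section VII treats the synchronization time and Sec. VIII treats nonperiodic sources. Section IX lists what remains open.

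## II. Information Sources and Channels

### A. Periodic Sources

Logarithms are to base 2, angle brackets denote expectation, and $X_a^b=X_a\cdots X_b$. We use the standard properties of entropy [11] freely.

A stationary source has a concave entropy growth curve $H(L)=H[X_1^L]$. Its entropy rate is $h_\mu=\lim H(L)/L$, its excess entropy is $\mathbf E=\lim[H(L)-h_\mu L]$, and its transient information is

$$\mathbf T=\sum_{L\ge0}\big[\mathbf E+h_\mu L-H(L)\big].\tag{1}$$

Until Sec. VIII, the source is a binary sequence $x$ of prime (that is, least) period $P\ge2$. The phase $\Phi$ is uniform on $\mathbb Z_P$, and $X_i=x_{\Phi+i}$. Thus $h_\mu=0$ and $\mathbf E=\log P$. Let $N_L$ be the number of phases consistent with $X_1^L$. Then

$$\mathbf T=\sum_{L\ge0}\mathcal H(L),\qquad \mathcal H(L)=H[\Phi\mid X_1^L]=\langle\log N_L\rangle .$$

Let $\sigma$ be the first $L$ with $N_L=1$. The synchronization time is $\tau=\langle\sigma\rangle$. We write $R\le P$ for the largest value of $\sigma$.

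We will need the maximum given in Ref. [1]:

$$\mathbf T\le\frac1P\sum_{n=1}^Pn\log n\le\frac{P+1}{2}\,\mathbf E.\tag{2}$$

To verify it, recall that the number of distinct $L$-blocks increases strictly until it reaches $P$ [12]. For $L<P$ the blocks therefore split the phases into at least $L+1$ classes. Convexity of $n\log n$ then gives $P\mathcal H(L)\le(P-L)\log(P-L)$.

### B. Noisy Channels

A channel $W$ is a pair of distinct distributions $W_0,W_1$ on a finite set. Given the inputs $X_i$, the outputs $Y_i$ are independent with laws $W_{X_i}$. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on the channel.

Three channel parameters will appear. The first is $c>0$, the mutual information between a fair input bit and its output. The others are

$$\beta=\sum_y\sqrt{W_0(y)W_1(y)}<1,\qquad D=\min\{\mathrm{KL}(W_0\|W_1),\,\mathrm{KL}(W_1\|W_0)\}\in(0,\infty].$$

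Mutual information is concave in the input law. Hence the capacity is at most $2c$, and an input whose less likely value has probability $q$ satisfies

$$I[X;Y]\ge2cq.\tag{3}$$

The *bit-flip channel* inverts each symbol with probability $\eta\in(0,\frac12)$. It has $c=1-h_2(\eta)$, where $h_2$ is the binary entropy, and $D=(1-2\eta)\log\frac{1-\eta}{\eta}$.

The *erasure channel* replaces each symbol by a blank with probability $\epsilon\in(0,1)$. Writing $p=1-\epsilon$, it has $c=p$ and $D=\infty$. Suppose that $U$ determines $X_1^m$, and that the erasures are independent of $U$ and of side information $V$. Then the chain rule gives a form of Shearer's inequality:

$$I[U;Y_1^m\mid V]=p\sum_{i=1}^m H[X_i\mid V,Y_1^{i-1}]\;\ge\;p\,I[U;X_1^m\mid V].\tag{4}$$

## III. Measures of Noisy Synchronization

### A. Transient Information

The observer now sees only the outputs. Define

$$\mathcal H_W(L)=H[\Phi\mid Y_1^L],\qquad \mathbf T_W=\sum_{L\ge0}\mathcal H_W(L).$$

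For the erasure channel we write $\mathcal H_\epsilon$ and $\mathbf T_\epsilon$. The chain rule gives

$$\mathcal H_W(L)=\mathcal H(L)+H[X_1^L\mid Y_1^L],\tag{5}$$

so $\mathbf T_W\ge\mathbf T$.

A standard estimate shows that $\mathbf T_W$ is finite. Let $U$ be a finite-valued variable that determines $X_1^L$. Let $d(u,u')$ be the Hamming distance between the input words of $u$ and $u'$. Conditional entropy is at most the cross entropy with any trial posterior. Take the trial posterior proportional to $\sqrt{\Pr(Y_1^L\mid u)}$ and apply Jensen's inequality given $U$:

$$H[U\mid Y_1^L]\le\Big\langle\log\sum_u\sqrt{\frac{\Pr(Y_1^L\mid u)}{\Pr(Y_1^L\mid U)}}\Big\rangle\le\Big\langle\log\sum_u\beta^{\,d(U,u)}\Big\rangle.\tag{6}$$

Distinct phases disagree at least once per period, so

$$\mathcal H_W(L)\le\log\big(1+P\beta^{\lfloor L/P\rfloor}\big).\tag{7}$$

Since $H[Y_1^L]=\mathbf E+L\,H[Y_1\mid X_1]-\mathcal H_W(L)$, the sum $\mathbf T_W$ is exactly the transient information (1) of the output process. It also bounds the expected number of mistakes made by an observer who announces the likeliest phase at every step, because $1-\max\pi\le H(\pi)$ for any distribution $\pi$.

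### B. Synchronization Time

Under bit flips the observer is never certain of the phase. Under erasures certainty does arrive. We let $\tau_\epsilon$ be the expected number of measurements, blanks included, until just one phase is consistent with the data.

## IV. Methods

### A. Cleaning a Window from Both Ends

Consider a window of $\ell$ clean symbols, then $t$ noisy ones, then $m$ clean ones. Its phase uncertainty is

$$G(\ell,t,m)=H\big[\Phi\mid X_1^\ell,\;Y_{\ell+1}^{\ell+t},\;X_{\ell+t+1}^{\ell+t+m}\big].$$

We also need the cost of predicting the next clean symbol when only the start of the window is clean:

$$a_\ell(t)=H\big[X_{\ell+t+1}\mid X_1^\ell,\;Y_{\ell+1}^{\ell+t}\big],\qquad A(\ell,m)=\sum_{t\ge m}a_\ell(t).$$

A tilde marks the same quantities for the reversed sequence $\tilde x_i=x_{-i}$. Reversal preserves the law of each $N_L$, and hence preserves $\mathcal H$, $\mathbf T$, and $R$. Since the phase is uniform, translating a window does not change its phase uncertainty. Therefore $G(\ell,t,m)=\tilde G(m,t,\ell)$, and reversal preserves $\mathbf T_W$ as well.

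**Lemma 1.** *For every periodic sequence and every channel,*

$$\mathbf T_W\le\sum_{j\ge0}\big[A(j,j)+\tilde A(j+1,j)\big].\tag{8}$$

*Proof.* Put $Z(\ell,m)=\sum_{t\ge0}G(\ell,t,m)$. This is finite because $G(\ell,t,m)\le\mathcal H_W(t)$. We have $Z(0,0)=\mathbf T_W$ and $Z(R,R)=0$.

A clean symbol is a function of $\Phi$, so

$$G(\ell,t,m)-G(\ell,t,m+1)=H\big[X_{\ell+t+m+1}\mid X_1^\ell,\;Y_{\ell+1}^{\ell+t},\;X_{\ell+t+1}^{\ell+t+m}\big].$$

Passing the last $m$ conditioning symbols through the channel can only increase this entropy, and turns it into $a_\ell(t+m)$. Summing over $t$ gives

$$Z(\ell,m)-Z(\ell,m+1)\le A(\ell,m).$$

By reversal, $Z(\ell,m)-Z(\ell+1,m)\le\tilde A(m,\ell)$. Add these inequalities along the staircase $(j,j)\to(j,j+1)\to(j+1,j+1)$. ∎

The alternation ensures that whichever end is being extended, the other already holds a clean block at least as long. Each term of Eq. (8) can then be charged to the uncertainty that this block leaves behind.

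### B. Predicting Clean Symbols from Noisy Ones

With $N$ hypotheses, an observer of noisy symbols can guess the clean ones with $O(\log N)$ expected mistakes [13]. We need the corresponding entropy cost, with its leading constant. As in Burnashev's analysis of feedback coding [14], we follow the drift of a log-posterior. Here the useful potential is its square.

**Lemma 2.** *Suppose $D<\infty$. Let $\Theta$ be uniform on $N$ values, let $X_1,X_2,\dots$ be any binary functions of $\Theta$, and let $Y_i$ be their channel outputs. Then*

$$\sum_{t\ge0}H[X_{t+1}\mid Y_1^t]\le\frac{\log^2N}{2D}+C\log N.$$

*Proof.* Let $u_t\ge0$ be minus the logarithm of the posterior probability of the true $\Theta$ given $Y_1^t$. Thus $u_0=\log N$. Condition on $Y_1^t$, and write $u,u',X,Y$ for $u_t,u_{t+1},X_{t+1},Y_{t+1}$. Let $q\le\frac12$ be the probability of the less likely value of $X$. We will show that

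$$\langle u^2-u'^2\rangle\ge2D\,h_2(q)-Cq.\tag{9}$$

This suffices. By Eq. (3), $\langle u-u'\rangle=I[X;Y]\ge2cq$. So the nonnegative quantity $u_t^2+Cu_t/(2c)$ falls on average by at least $2D\,H[X_{t+1}\mid Y_1^t]$ at each step, and the lemma follows by summing.

Equation (9) is trivial when $q=0$. Otherwise name the symbols so that 1 is the less likely. Put

$$Q=(1-q)W_0+qW_1,\qquad \iota=\log\frac{W_X(Y)}{Q(Y)}.$$

Bayes' rule says that $u'=u-\iota$. Let $w$ be the smallest nonzero transition probability of the channel, and truncate $\iota$ from above:

$$\bar\iota=\min(\iota,B),\qquad B=\max\Big\{\log\frac2w,\ \frac{D-\log w}{w}\Big\}.$$

Since $\iota\ge\log w$, we have $|\bar\iota|\le B$. Since $0\le u'\le u-\bar\iota$, we also have

$$u^2-u'^2\ge2u\bar\iota-\bar\iota^{\,2}.\tag{10}$$

When $X=0$, the ratio $Q(Y)/W_0(Y)$ lies between $1-q$ and $1+q/w$. So $\bar\iota=\iota=O(q)$, and its conditional mean is $\mathrm{KL}(W_0\|Q)\ge0$. As $X=1$ has probability $q$, it follows that $\langle\bar\iota^{\,2}\rangle\le Cq$.

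Let $\mu$ be the mean of $\bar\iota$ given $X=1$. We claim that $\mu\ge\max\{0,D-Cq\}$. There are three cases.

- If $\mathrm{KL}(W_1\|W_0)$ is finite, then $w/2\le Q\le(1+q/w)W_0$ on the support of $W_1$. No truncation occurs, and $\mu=\mathrm{KL}(W_1\|Q)\ge\max\{0,\,D-\log(1+q/w)\}$.
- If it is infinite and $q\ge2^{-B}$, then $\iota\le\log(1/q)\le B$. Again no truncation occurs, and $\mu\ge0\ge D-2^BDq$.
- If it is infinite and $q<2^{-B}$, some output is possible only for input 1, and there $\iota=\log(1/q)>B$. Hence $\mu\ge wB+\log w\ge D$.

Given $X$, the variables $u$ and $\bar\iota$ are independent. Also $u\ge\log(1/q)$ when $X=1$. Therefore $\langle u\bar\iota\rangle\ge\mu\,q\log(1/q)$. Substituting in Eq. (10) and using $h_2(q)\le q\log(e/q)$ gives Eq. (9). ∎

## V. Relationships between $\mathbf T_W$ and $\mathbf T$

### A. Erasures

**Theorem 1.** *For every periodic sequence and every $\epsilon\in(0,1)$,*

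$$\mathbf T\le\mathbf T_\epsilon\le\mathbf T+\frac{\epsilon}{1-\epsilon}\,(2\mathbf T-\mathbf E).\tag{11}$$

*In particular, $\mathbf T_\epsilon<\frac{1+\epsilon}{1-\epsilon}\mathbf T$.*

*Proof.* The next symbol arrives with probability $p$, so $G(\ell,t,0)-G(\ell,t+1,0)=p\,a_\ell(t)$. Summing over $t\ge m$ gives $A(\ell,m)=G(\ell,m,0)/p$. By Eq. (4),

$$G(\ell,m,0)\le\epsilon\,\mathcal H(\ell)+p\,\mathcal H(\ell+m).$$

Hence $A(\ell,m)\le\mathcal H(\ell+m)+\frac\epsilon p\mathcal H(\ell)$, and the same holds for $\tilde A$. Lemma 1 now gives

$$\mathbf T_\epsilon\le\sum_{j\ge0}\Big[\mathcal H(2j)+\mathcal H(2j+1)+\frac\epsilon p\big(\mathcal H(j)+\mathcal H(j+1)\big)\Big]=\mathbf T+\frac\epsilon p(2\mathbf T-\mathbf E).\qquad∎$$

For example, $(01)^\infty$ has $\mathbf T=\mathbf E=1$ and $\mathbf T_\epsilon=1/p$, so it meets the upper bound in Eq. (11) exactly.

### B. Bit Flips and Other Channels

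An erasure channel delivers the same fraction of each symbol's entropy, however predictable the symbol is. A bit-flip channel delivers a vanishing fraction for very predictable symbols, because a rare surprise looks like an error. The next result bounds the resulting loss.

**Theorem 2.** *For every channel there is a constant $C$ such that every periodic binary sequence satisfies*

$$\mathbf T_W\;\le\;\frac1D\sum_{L\ge0}\langle\log^2N_L\rangle+C\,\mathbf T\;\le\;\Big(\frac{\log P}{D}+C\Big)\mathbf T,$$

*where $1/\infty=0$.*

*Proof.* Suppose first that $D<\infty$. Given $X_1^\ell$, the phase is uniform on $N_\ell$ values. Lemma 2 therefore gives

$$A(\ell,m)\le A(\ell,0)\le\frac{\langle\log^2N_\ell\rangle}{2D}+C\,\mathcal H(\ell),$$

and likewise for $\tilde A$. Each value of $\ell$ occurs at most twice in Eq. (8), which proves the first inequality. The second follows from $\log N_L\le\log P$.

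If $D=\infty$, each input has an output that the other input cannot produce. Keep these two outputs with suitable probabilities and blank everything else. This turns $W$ into an erasure channel and can only increase $\mathbf T_W$, so Theorem 1 applies. ∎

### C. Sequences That Synchronize Quickly

The logarithmic factor is absent when $R$ is comparable to $\log P$. In that case the constants can even be made independent of the channel.

**Theorem 3.** *For every periodic binary sequence and every channel,*

$$\frac{\mathbf E^2}{4c}\;\le\;\mathbf T_W\;\le\;\frac{\mathbf T}{c}\Big(9+2\log\frac{R^2}{\mathbf T}\Big)\;\le\;\frac{9R^2}{c}.$$

A de Bruijn sequence has $R=\mathbf E$. So every de Bruijn sequence is within a factor 36 of the best sequence of its period, on all channels at once.

*Proof.* Each output carries at most $2c$ bits about $\Phi$. Thus $\mathcal H_W(L)\ge(\mathbf E-2cL)^+$, which gives the lower bound.

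For the upper bound, note that $\mathcal H(L)\le(R-L)^+$, so $\mathbf T\le R^2$. Fix $\ell<R$. Let $q_t$ be the mean of the smaller conditional probability of $X_{\ell+t+1}$ given $X_1^\ell,Y_{\ell+1}^{\ell+t}$. By concavity, $a_\ell(t)\le q_t\log(e/q_t)$. By Eq. (3), $2cq_t\le G(\ell,t,0)-G(\ell,t+1,0)$. Consequently

$$\sum_tq_t\le\frac{\mathcal H(\ell)}{2c},\qquad\sum_t(t+1)q_t\le\frac{\mathbf T_W}{2c}.$$

Apply the inequality $q\log(e/q)\le q\log(1/\theta)+\theta\log e$ with $\theta=\alpha e^{-\lambda(t+1)}$, where $0<\alpha\le1$ and $\lambda>0$. Summing over $t$,

$$A(\ell,0)\le\frac{\mathcal H(\ell)}{2c}\log\frac1\alpha+\Big(\frac{\lambda\mathbf T_W}{2c}+\frac\alpha\lambda\Big)\log e.$$

The same holds for $\tilde A$. Both vanish for $\ell\ge R$, so Eq. (8) has at most $2R$ nonzero terms. Choose $\lambda=c/(2R\log e)$ and $\alpha=\mathbf T/(4R^2)$. Then

$$\mathbf T_W\le\frac{\mathbf T}{c}\Big(\log\frac{R^2}{\mathbf T}+2+\log^2e\Big)+\frac{\mathbf T_W}{2}.$$

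Since $\mathbf T_W$ is finite and $4+2\log^2e<9$, the middle inequality follows. The last holds because $y(9-2\log y)$ increases on $(0,1]$. ∎

## VI. Minimum, Maximum, and Average $\mathbf T_W$

### A. Maximum: The Pulse

A *pulse* is the sequence with prime word $0^{P-1}1$, or its complement. It maximizes $\mathbf T$. It is also, asymptotically, the sequence most harmed by noise.

**Theorem 4.** *Fix a channel, and take maxima over binary sequences of prime period $P$. Then*

$$\max\frac{\mathbf T_W}{\mathbf T}=\frac{\log P}{D}+O(1),\qquad\max\mathbf T_W=\frac{P\log^2P}{2D}+O(P\log P).$$

*For the erasure channel,*

$$\max\frac{\mathbf T_\epsilon}{\mathbf T}=\frac{1+\epsilon}{1-\epsilon}-O\Big(\frac1{\log P}\Big),\qquad\max\mathbf T_\epsilon=\frac{1+\epsilon}{1-\epsilon}\cdot\frac{P\log P}{2}+O(P).$$

*A pulse attains each value to within the stated error.*

*Proof.* The upper bounds follow from Theorems 1 and 2 and Eq. (2). By Eq. (2) again, it remains only to bound $\mathbf T_W$ from below for a pulse.

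In the first pair of statements there is nothing to prove if $D=\infty$. Otherwise name the symbols so that $D=\mathrm{KL}(W_1\|W_0)$, and take the word $0^{P-1}1$. Mutual information is at most the mean divergence from any fixed output law. Choose the law of the all-zero input. A window of length $L$ contains $L/P$ ones on average, so $I[\Phi;Y_1^L]\le DL/P$. Hence

$$\mathbf T_W\ge\sum_{L\ge0}\Big(\mathbf E-\frac{DL}{P}\Big)^+\ge\frac{P\mathbf E^2}{2D}.$$

For erasures, write $L=kP+r$ with $0\le r<P$. Let $U$ count the residues modulo $P$ at which no symbol has been received. With probability $U/P$ the observer has seen no 1 and faces $U$ equally likely phases. Otherwise the phase is known. Also

$$\epsilon^{k+1}P\le\langle U\rangle=\epsilon^k(P-pr)\le\epsilon^kP.$$

By Jensen's inequality,

$$\mathcal H_\epsilon(L)=\frac{\langle U\log U\rangle}{P}\ge\epsilon^k\Big(1-\frac{pr}{P}\Big)\mathbf E-(k+1)\epsilon^k\log\frac1\epsilon.$$

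Summing over $r$ and $k$ gives $\mathbf T_\epsilon\ge\frac{1+\epsilon}{2p}P\mathbf E-O(P)$. ∎

### B. Minimum Ratio: The Square Wave

The lower bound $\mathbf T_W\ge\mathbf T$ is also sharp, on every channel. Take the prime word $0^M1^M$. For $1\le L\le M$, the blocks $0^L$ and $1^L$ each occur at $M-L+1$ phases, and every other block occurs at most once. Thus $\mathcal H(L)$ equals the uncertainty of the period-$M$ pulse at length $L-1$, and $\mathbf T\sim\frac12M\log M$.

Two phases at cyclic distance $d$ disagree in exactly $d$ of any $M$ consecutive positions. At most two phases lie at each distance from a given one. For $k=\lfloor L/M\rfloor\ge1$, Eq. (6) therefore gives

$$\mathcal H_W(L)\le\log\frac{1+\beta^k}{1-\beta^k}.$$

For $1\le L<M$, the $L$-blocks are those of $(0^L1^L)^\infty$. The same count gives $H[X_1^L\mid Y_1^L]\le\log\frac{1+\beta}{1-\beta}$. With Eq. (5), we obtain $\mathbf T_W=\mathbf T+O(M)$, and so $\mathbf T_W/\mathbf T\to1$.

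The square wave and the period-$M$ pulse have noiseless uncertainty curves that differ only by a one-symbol delay. Yet they lie at opposite ends of the range allowed by Theorems 1 and 2.

### C. Minimum and Average

To complete the picture, we adapt the random coding argument of Ref. [3]. Let $\overline{\mathbf T}_W$ be the average over all prime words of length $P$.

**Proposition 5.** *If a fair input achieves capacity, as it does for erasures and bit flips, then*

$$\frac{\mathbf E^2}{2c}\le\min\mathbf T_W\le\overline{\mathbf T}_W\le\frac{\mathbf E^2}{2c}+O(\mathbf E^{3/2}).$$

*Proof.* The lower bound follows from $\mathcal H_W(L)\ge(\mathbf E-cL)^+$.

For the upper bound, draw the word uniformly from $\{0,1\}^P$ and let $1\le L\le P/2$. By symmetry we may take the true phase to be 0. Let $\Lambda_\varphi$ be the likelihood ratio of phase $\varphi$ to phase 0. The mean of $\mathcal H_W(L)$ is then $\langle\log\sum_\varphi\Lambda_\varphi\rangle$.

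Split the sum as $\Sigma_1+\Sigma_2$, where $\Sigma_1\ge1$ collects the phases whose windows overlap the true one. There are fewer than $2L$ of these, so $\langle\Sigma_1\rangle\le2L$. Given the true window and its output, $\Sigma_2$ has mean at most $P2^{-J}$, where

$$J=\sum_{i=1}^L\log\frac{2W_{X_i}(Y_i)}{W_0(Y_i)+W_1(Y_i)}$$

has mean $cL$ and variance $O(L)$. Since $\log(\Sigma_1+\Sigma_2)\le\log\Sigma_1+\log(1+\Sigma_2)$, the mean of $\mathcal H_W(L)$ is at most

$$\log(2L)+1+\langle(\mathbf E-J)^+\rangle\le(\mathbf E-cL)^++O(\sqrt L).$$

For longer windows we use a second bound. If $\varphi\ne0$, the bits $x_i\oplus x_{i+\varphi}$ with $1\le i\le L$ are independent and fair, because $\{1,\dots,L\}$ contains no full orbit of $i\mapsto i+\varphi$. By Eq. (6), the mean of $\mathcal H_W(L)$ is at most $\log(1+P\gamma^L)$, where $\gamma=(1+\beta)/2$.

Use the first bound up to $L=\mathbf E/\log(1/\gamma)$ and the second from there to $P/2$. The total is at most $\mathbf E^2/(2c)+O(\mathbf E^{3/2})$. Lengths between $P/2$ and $P^2$ contribute $o(1)$ by monotonicity. For prime words, greater lengths contribute $o(1)$ by Eq. (7). Finally, all but a fraction $P2^{-P/2}$ of words are prime, so conditioning on this event does not affect the estimate. ∎

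**Table I.** Leading behavior at large period, with the noise level fixed and $\mathbf E=\log P$.

| | No noise | Erasures | Bit flips |
|---|---|---|---|
| Minimum and average | $\dfrac{\mathbf E^2}{2}$ | $\dfrac{\mathbf E^2}{2(1-\epsilon)}$ | $\dfrac{\mathbf E^2}{2(1-h_2(\eta))}$ |
| Maximum | $\dfrac{P\mathbf E}{2}$ | $\dfrac{1+\epsilon}{1-\epsilon}\cdot\dfrac{P\mathbf E}{2}$ | $\dfrac{P\mathbf E^2}{2D}$ |
| Largest $\mathbf T_W/\mathbf T$ | $1$ | $\dfrac{1+\epsilon}{1-\epsilon}$ | $\dfrac{\mathbf E}{D}$ |

## VII. The Synchronization Time under Erasures

Reference [1] found that $\mathbf T$ and $\tau$ order sequences differently. Noise separates the two measures further, since $\tau$ obeys no constant-factor bound like Theorem 1.

**Theorem 6.** *Every periodic binary sequence satisfies*

$$\tau_\epsilon\le136\,\kappa\,\tau,\qquad\kappa=\Big\lceil\frac4p\ln(4\log P)\Big\rceil.$$

*For each $\epsilon\in(0,1)$ there are a constant $c_\epsilon>0$ and sequences of arbitrarily large period with $\tau_\epsilon\ge c_\epsilon\,\tau\log\log P$.*

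*Proof of the upper bound.* Divide time into stages $s=0,1,\dots$, where stage $s$ consists of $4\kappa$ blocks of length $2^s$. Let $v_s$ be the probability that the phase is still uncertain after stage $s$, with $v_{-1}=1$. Let $\delta_s=\Pr(\sigma>2^s)$.

Say that a block *identifies* a phase if no other phase produces the same clean word in that block. Let $\Gamma$ be the set of phases identified by at least $2\kappa$ blocks of stage $s$. By Markov's inequality, $|\Gamma^c|\le2\delta_sP$.

For a set $S$ of received positions, let $n_S(\varphi)$ count the phases of $\Gamma$ that agree with $\varphi$ on $S$. Put

$$F(S)=\frac1P\sum_{\varphi\in\Gamma}\log n_S(\varphi).$$

Up to the factor $|\Gamma|/P$, this is the phase uncertainty under the uniform prior on $\Gamma$. When the stage begins, $\langle F\rangle\le\mathbf E\,v_{s-1}$.

Reveal the stage's blocks in random order. During the first $\kappa$ steps, the next block identifies any given $\varphi\in\Gamma$ with probability at least $\frac14$. Revealing that block cleanly would therefore lower $F$ by at least $F/4$ on average. By Eq. (4), revealing it with erasures lowers $F$ by at least $pF/4$ on average. At the end of the stage,

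$$\langle F\rangle\le(1-p/4)^\kappa\,\mathbf E\,v_{s-1}\le v_{s-1}/4.$$

Now count the uncertain phases for a given $S$. At most $|\Gamma^c|$ lie outside $\Gamma$. At most $PF(S)$ lie in $\Gamma$ and agree with another phase of $\Gamma$. Each remaining one agrees with a phase outside $\Gamma$, and no two of them agree with the same such phase. Hence

$$v_s\le4\delta_s+v_{s-1}/4.$$

Let $\Sigma=\sum_{s\ge0}2^sv_{s-1}$, which is finite because $\delta_s$ eventually vanishes. The recursion and the bound $\sum_s2^s\delta_s\le2\tau$ give $\Sigma\le1+16\tau+\Sigma/2$. So $\Sigma\le34\tau$, and $\tau_\epsilon\le4\kappa\Sigma\le136\kappa\tau$.

*Proof of the lower bound.* For $u\in\{0,1\}^n$ and a unit vector $e\in\{0,1\}^n$, form the frame

$$11\;0u_1\cdots0u_n\;0e_1\cdots0e_n\;0$$

of length $b=4n+3$. Concatenate all the frames, keeping together the $n$ frames that share a value of $u$. The word 11 occurs only at the start of a frame, and the frames are distinct. Hence any $2b$ consecutive symbols determine the phase. Thus $P=bn2^n$ and $\tau\le2b$.

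Let $k=\lfloor\log n/\log(1/\epsilon)\rfloor$, with $n$ large. A window of length $(k-1)b$ meets at most $k$ frames. With probability at least $1-k/n$ they all share one $u$.

In that event, all copies of $u_i$ in the window are erased with probability at least $\epsilon^k\ge1/n$, independently for each $i$. With probability at least $\frac12$ this happens for some $i$, and the phase obtained by flipping $u_i$ is still possible. So $\tau_\epsilon\ge\frac12(1-k/n)(k-1)b$, and $k$ is of order $\log\log P$. ∎

## VIII. Beyond Periodic Sources

### A. Entropy Growth under Erasures

The constant in Theorem 1 is the mean of a random factor by which erasures slow down time. Let $K$ have the distribution

$$\Pr(K=k)=k\,p^2\epsilon^{k-1}\quad(k\ge1),\qquad\text{so that}\quad\langle K\rangle=\frac{1+\epsilon}{1-\epsilon},\quad\langle1/K\rangle=p.$$

Now let $X$ be any stationary source on a countable alphabet with $H(1)<\infty$. Extend $H$ to real arguments by linear interpolation. The information that survives in an erased window is $H_\epsilon(L)=\langle H[X_S]\rangle$, where $S$ contains each of $1,\dots,L$ independently with probability $p$.

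**Theorem 7.** *For every such source and every $z\in(0,1)$,*

$$\sum_{L\ge0}z^LH_\epsilon(L)\;\ge\;\sum_{L\ge0}z^L\,\big\langle H(L/K)\big\rangle.\tag{12}$$

*Moreover, some source of this kind has the same curve $H$ and satisfies $H_\epsilon(L)=\langle H(L/K)\rangle$ for all $L$ and $\epsilon$.*

Thus, for a window of geometric length, Eq. (12) is the best bound that the entropy growth curve can supply. Shearer's inequality gives $H_\epsilon(L)\ge pH(L)$, and concavity shows that $\langle H(L/K)\rangle\ge pH(L)$. For a periodic source, Shearer's bound levels off at $p\mathbf E$, while $\langle H(L/K)\rangle$ rises to $\mathbf E$.

*Proof.* We first build the extremal source. Put $w_n=2H(n)-H(n-1)-H(n+1)\ge0$. Then

$$H(y)=h_\mu y+\sum_{n\ge1}w_n\min(y,n)\qquad(y\ge0).$$

Run independent tracks side by side. Track $n$ draws $n$ independent, identically distributed symbols of entropy $w_n$ and repeats them forever. One further track has independent symbols of entropy $h_\mu$. The combined symbol has finite entropy $H(1)$, and so takes countably many values almost surely. On a finite set $S$ of positions, the combined source has entropy

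$$r_*(S)=h_\mu|S|+\sum_{n\ge1}w_n\,|S\bmod n|.$$

In particular, its entropy growth curve is $H$.

The residue classes modulo $n$ in $\{1,\dots,L\}$ have sizes $m_1,\dots,m_n$ that differ by at most one. So $\sum_i\min(m_i,k)=\min(L,kn)$. Since $1-\epsilon^m=\sum_kp^2\epsilon^{k-1}\min(m,k)$, we get

$$\langle|S\bmod n|\rangle=\sum_i(1-\epsilon^{m_i})=\langle\min(L/K,n)\rangle.$$

Also $\langle|S|\rangle=\langle L/K\rangle$. Hence $\langle r_*(S)\rangle=\langle H(L/K)\rangle$, which is the equality statement.

We now compare the two sources. The difference $\Delta(S)=H[X_S]-r_*(S)$ is invariant under translation, vanishes on intervals, and satisfies $|\Delta(S)|\le H(1)|S|$. Let $S(\ell,t,m)$ contain the first $\ell$ positions, each of the next $t$ independently with probability $p$, and the $m$ after that. Put

$$g(\ell,t,m)=\langle\Delta(S(\ell,t,m))\rangle,\qquad V(\ell,m)=\sum_{t\ge0}z^tg(\ell,t,m).$$

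Then $g(\ell,0,m)=0$. We must show that $V(0,0)\ge0$.

Let $1\le m\le\ell$. The sets $S(\ell,t+1,m-1)\subseteq S(\ell,t,m)$ can be coupled so that they differ at most in the position $i=\ell+t+1$. Adjoin the position $i+m$ to both. By submodularity, $H[X_S]$ gains no more on the larger set than on the smaller. This is an elementary compression in the sense of Ref. [15].

For $r_*$ the two gains are equal. Position $i$ could affect the gain on track $n$ only if $n$ divides $m$. But then $n\le\ell$, and the first $\ell$ positions already cover every residue. Consequently

$$g(\ell,t,m+1)-g(\ell,t,m)\le g(\ell,t+1,m)-g(\ell,t+1,m-1).$$

Multiplying by $z^{t+1}$ and summing gives

$$z\,[V(\ell,m+1)-V(\ell,m)]\le V(\ell,m)-V(\ell,m-1)\qquad(1\le m\le\ell).\tag{13}$$

At $m=0$ we have the identity $g(\ell,t+1,0)=p\,g(\ell,t,1)+\epsilon\,g(\ell,t,0)$. It gives $V(\ell,0)=\rho_0V(\ell,1)$, where $\rho_0=zp/(1-z\epsilon)\in(0,z]$. Induction on $m$ in Eq. (13) now yields

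$$V(\ell,m)\ge\rho_mV(\ell,m+1)\quad(0\le m\le\ell),\qquad\rho_m=\frac{z}{1+z-\rho_{m-1}}\in(0,z].$$

The same argument at the left end gives $V(\ell,m)\ge\rho_\ell V(\ell+1,m)$ for $\ell\le m$. Along the staircase of Lemma 1, we obtain

$$V(0,0)\ge(\rho_0\cdots\rho_{j-1})^2\,V(j,j).$$

The prefactor is at most $z^{2j}$, while $|V(j,j)|$ grows at most linearly in $j$. Letting $j\to\infty$ proves Eq. (12). ∎

This theorem covers the *noisy-periodic* sources mentioned in Ref. [1]. In these, the symbols are independent given a uniform phase, and their distributions on a finite alphabet form a sequence of prime period $P$.

**Corollary 8.** *Equation (11) holds for every noisy-periodic source.*

*Proof.* The phase uncertainty tends to zero as in Eq. (7), with or without erasures. Also $H[X_S]=h_\mu|S|+\mathbf E-H[\Phi\mid X_S]$ with $\mathbf E=\log P$. So Eq. (12) reads

$$\sum_Lz^L\mathcal H_\epsilon(L)\le\sum_Lz^L\langle\mathcal H(L/K)\rangle.$$

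Linear interpolation gives $\sum_L\mathcal H(L/k)=\mathbf E/2+k(\mathbf T-\mathbf E/2)$. Let $z\uparrow1$ and insert the value of $\langle K\rangle$ to get the upper bound. The lower bound is data processing. ∎

### B. A Finite-Memory Counterexample

For a general source, Eq. (12) does not control the transient information. The output's entropy rate may exceed the one that the bound guarantees, and the excess may take very long to detect.

**Proposition 9.** *For each $n\ge3$ there is an ergodic finite-state binary source with $\mathbf T=O(n\log^2n)$ whose erased output has transient information at least $\frac12(1-\epsilon)^{-n}\log n$.*

*Proof.* Concatenate independent uniform $n$-bit words of even parity, with a uniform offset $\Phi\in\mathbb Z_n$. For $n=3$ this is the random-random-XOR process of Ref. [2].

A wrong offset imposes at least $\lfloor L/n\rfloor-1$ parity checks on a clean window. Checks on distinct intervals of length $n$ are linearly independent. So the wrong offset survives with probability at most $2^{1-\lfloor L/n\rfloor}$, and

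$$H[\Phi\mid X_1^L]\le\log\big(1+2n\,2^{-\lfloor L/n\rfloor}\big).\tag{14}$$

Arbitrarily long unerased stretches eventually occur, so $H[\Phi\mid Y_1^L]\to0$ as well.

Each completely received word lowers the conditional entropy by one bit. Therefore

$$H[Y_1^L\mid\Phi]=L\,(h_2(\epsilon)+p)-p^n\,(L-n+1)^+/n.$$

By Eq. (1), the output has transient information

$$p^n\,\frac{n-1}{2}+\sum_{L\ge0}H[\Phi\mid Y_1^L].$$

The same formula holds without erasures, with $p=1$, and Eq. (14) then gives $\mathbf T=O(n\log^2n)$.

With erasures, the received bits are uniform and independent of $\Phi$ unless $n$ consecutive symbols arrive. Hence $H[\Phi\mid Y_1^L]\ge(1-Lp^n)^+\log n$. Summing over $L$ completes the proof. ∎

## IX. Discussion and Conclusion

The transient information of a periodic sequence determines its total uncertainty under erasures to within the factor $(1+\epsilon)/(1-\epsilon)$. Under bit flips it does so to within $(\log P)/D+O(1)$. Both ranges are attained asymptotically, with the square wave at one end and the pulse at the other. This gives the robustness conjecture of Ref. [1] a precise and optimal form. No constant-factor statement holds for the synchronization time. The erasure bound extends to noisy-periodic sources, while for general finite-state sources not even a polynomial bound in $\mathbf T$ is possible.

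Several questions remain. First, Theorem 7 averages over a geometric window length. We do not know whether $H_\epsilon(L)\ge\langle H(L/K)\rangle$ holds at each fixed $L$.

Second, our channels preserve timing. Insertions and deletions make the phase itself drift, so that synchronization is never complete. It would be interesting to know whether $\mathbf T$ still controls the uncertainty of an observer who tracks the phase.

Third, our observer uses the exact posterior. The other half of the conjecture in Ref. [1], which concerns the computation needed to acquire the phase, is not addressed here.
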